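# Subset sums of the weights and the dimension of self-adjoint interior point systems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a self-adjoint linear transformation $M$ on a Euclidean Jordan algebra and a weight $w>0$, we ask how large the solution set of the interior point system IPS$(M,w,q)$ can be. On $\mathbb R^n$, its largest dimension over all symmetric $M$ and all $q$ equals the largest number of disjoint pairs of index sets of equal weight. In particular, it is finite for all such $M$ and $q$ if and only if $w$ has distinct subset sums. Under Gowda's copositivity and interiority hypotheses the largest dimension drops by at most one, and for unit weights and $n\ge2$ it is exactly $\lfloor n/2\rfloor-1$. On every algebra other than $\mathbb R^n$, no weight guarantees finiteness, even for strictly copositive self-adjoint $M$. On simple algebras we give a lower bound for every weight and an upper bound for the unit weight; the latter is attained for Lorentz cones and for real and complex matrices of even order.

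**Keywords** Weighted LCP · Interior point system · Copositive transformation · Distinct subset sums · Euclidean Jordan algebra

**Mathematics Subject Classification** 90C33 · 90C51 · 17C20 · 14P10

## 1 Introduction

Weighted complementarity problems were introduced by Potra [18] and carried over to Euclidean Jordan algebras by Chi, Gowda and Tao [6]. Let $V$ be such an algebra, with symmetric cone $V_+$ and unit $e$. Given a linear transformation $M$ on $V$, a weight $w>0$ and $q\in V$, the *interior point system* IPS$(M,w,q)$ is
$$x>0,\quad y>0,\qquad x\circ y=w,\qquad y=Mx+q. \tag{1}$$
Let $Z(M,w,q)$ denote the set of its solutions $x$. On $\mathbb R^n$, this set has at most one point when $M$ is a $\mathbf P_0$-matrix [14]. Gowda gave up uniqueness and proved existence for copositive transformations.

Call $(M,q)$ *admissible* if $M$ is copositive on $V_+$ and $\langle q,u\rangle>0$ for every nonzero $u$ with $u\ge0$, $Mu\ge0$ and $\langle u,Mu\rangle=0$. When $M$ is strictly copositive, this holds for every $q$.

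**Theorem 1** ([12], Theorem 2 and Remark 2) *If $(M,q)$ is admissible and $w>0$, then $Z(M,w,q)$ is nonempty and compact. These sets are uniformly bounded when $w$ is bounded.*

Gowda suggested that this could be a basis for interior point methods. Such a method would need isolated solutions to follow, and it is free to choose $w$. This leads to our question:

*How large can $Z(M,w,q)$ be, and can one weight, chosen in advance, make it finite for all $M$ and $q$?*

On $\mathbb R^n$, scaling the rows of $M$ and $q$ turns any weight into any other, so for arbitrary $M$ all weights are alike. We therefore take $M$ self-adjoint. On $\mathbb R^n$, (1) then describes the critical points of the logarithmic barrier function of a possibly nonconvex quadratic program. Define
$$\Delta(w):=\max\{\dim Z(M,w,q): M=M^T,\ q\in V\},$$
and let $\delta(w)$ be the same maximum taken over admissible pairs with $M=M^T$.

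For $w>0$ in $\mathbb R^n$, write $w(\alpha)=\sum_{i\in\alpha}w_i$. Let $\nu(w)$ be the largest $k$ for which there are pairwise disjoint nonempty index sets $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$ with
$$w(\alpha_j)=w(\beta_j)\qquad(j=1,\dots,k). \tag{2}$$
Thus $\nu(w)=0$ means that $w$ has *distinct subset sums*. Our main result (Theorem 2) is that on $\mathbb R^n$,
$$\Delta(w)=\nu(w).$$
For instance, with $w=(1,2,4,\dots,2^{n-1})$, system (1) has at most $2^n$ solutions for every symmetric $M$ and every $q$, however degenerate. The same holds for the critical points of the barrier function of any quadratic program over a pointed polyhedron given by $n$ inequalities.

We also show that on $\mathbb R^n$, $\delta(w)\ge\nu(w)-1$, with equality for $w=e$ when $n\ge 2$ (Theorem 3). On an arbitrary algebra, $\Delta(w)=0$ exactly when $c\mapsto\langle w,c\rangle$ is one-to-one on idempotents, and this forces $V\cong\mathbb R^n$ (Theorem 5).

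The finiteness results known to us restrict the data or let the weight depend on them.

- The unweighted LCP has finitely many solutions for all $q$ exactly when every principal minor of $M$ is nonzero [8].
- For fixed $(M,q)$, Sard's theorem gives finiteness for almost all $w$.
- Without a quadratic term, barrier functions are logarithms of master functions of hyperplane arrangements. These have finitely many critical points for generic weights [17], and positive-dimensional critical sets are related to resonant weights [7]. There the exceptional weights depend on the arrangement.

For $q=0$, (1) is the matrix scaling problem of Marshall and Olkin [16] and Brualdi [5], and our lower bound on $\mathbb R^n$ uses the familiar freedom in scaling a bipartite matrix. Critical paths of barrier functions in polynomial optimization are studied in [2]. The idea of proving finiteness by following a complex curve of solutions to infinity comes from celestial mechanics [13,1]. The step particular to our problem is Lemma 1.

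Section 2 collects preliminaries. Section 3 proves the main result, Section 4 treats admissible pairs on $\mathbb R^n$, and Section 5 treats general algebras.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

We follow [10]. The inner product is associative, $L_a$ is multiplication by $a$, and $P(a)$ is the quadratic representation. A simple algebra of rank $n\ge2$ has a *Peirce constant* $d\geq 1$, and its dimension is $n+dn(n-1)/2$. On $\mathbb R^n$ we use the standard inner product unless stated otherwise. Products, quotients, $\exp$ and $\log$ are then componentwise, and $e$ is the vector of ones.

**Proposition 1** *Let $M$ be self-adjoint, and let $x(s)$ be a smooth curve in $Z(M,e,q)$ with $x(0)=x$. Then $h=P(x^{-1/2})x'(0)$ satisfies $\langle h^2,h\rangle=0$.*

*Proof* On the curve, $x(s)^{-1}=Mx(s)+q$. Write $x(s)=P(x^{1/2})(e+sh+s^2k+o(s^2))$, so that
$$x(s)^{-1}=P(x^{-1/2})\big(e-sh+s^2(h^2-k)+o(s^2)\big).$$
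The transformation $N=I+P(x^{1/2})MP(x^{1/2})$ is self-adjoint. Comparing coefficients gives $Nh=0$ and $Nk=h^2$. Hence $\langle h^2,h\rangle=\langle k,Nh\rangle=0$. □

### 2.2 Dimension and Puiseux series

The set $Z(M,w,q)$ is semialgebraic [4]. If it is nonempty, it contains a connected smooth manifold of its own dimension, and that dimension is zero exactly when the set is finite. A semialgebraic subset of a complex algebraic set $Y$, consisting of real points, has dimension at most $\dim_{\mathbb C}Y$.

We use Bézout's inequality in two forms [11]. The common zeros of $n$ quadratic polynomials on an affine space, if finite in number, number at most $2^n$. In $n$ variables, this remains true when they are counted with multiplicity.

Let $K$ be the field of complex Puiseux series in $t$. For an algebraic set $Y\subseteq(\mathbb C^*)^n$, let $Y(K)$ be the set of solutions of its equations in $(K^*)^n$. The *order vector* of $x(t)\in Y(K)$ lists the lowest exponents of $x_1(t),\dots,x_n(t)$.

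**Proposition 2** *Let $Y\subseteq(\mathbb C^*)^n$ be a nonempty algebraic set.*

(a) *The closure in $\mathbb R^n$ of the set of order vectors is a finite union of polyhedra, whose largest dimension is $\dim_{\mathbb C}Y$.*

(b) *If $a\in\mathbb Z^n$ is orthogonal to every order vector, then $x^a=\prod x_i^{a_i}$ takes finitely many values on $Y$.*

*Proof* Item (a) is the Bieri–Groves theorem [3] together with the fundamental theorem of tropical geometry; see [15], Theorems 3.2.3 and 3.3.5.

For (b), the set of values is constructible, so if it is infinite it omits only finitely many complex numbers. Over the algebraically closed extension $K$ it omits only the same numbers. Hence $x(t)^a=t$ for some $x(t)\in Y(K)$, whose order vector $m$ has $\langle a,m\rangle=1$. This is a contradiction. □

## 3 The main result

For $p=(x,y)$ and $p'=(x',y')$, put $\omega(p,p')=x^Ty'-x'^Ty$. A nonempty affine subspace $\mathcal A$ of $\mathbb R^n\times\mathbb R^n$ is *isotropic* if $\omega$ vanishes on its direction space. The graph of $x\mapsto Mx+q$ is isotropic exactly when $M$ is symmetric. With $\mathcal A_{\mathbb C}$ denoting the complexification, let
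$$Y(\mathcal A,w):=\{x\in(\mathbb C^*)^n:(x,w/x)\in\mathcal A_{\mathbb C}\}.$$

**Lemma 1** *Let $\mathcal A$ be isotropic, let $w>0$, and let $m$ be an order vector of $Y(\mathcal A,w)$. Then for every $r>0$,*
$$w(\{i:m_i=r\})=w(\{i:m_i=-r\}). \tag{3}$$

*Proof* Let $m$ be the order vector of $x(t)$. Replacing $t$ by a power of $t$ only rescales $m$, so we may assume that the $x_i(t)$ are Laurent series. Put $p(t)=(x(t),w/x(t))$. It satisfies the linear equations of $\mathcal A$. These have constant coefficients, so $p(\lambda t)$ also satisfies them, for every $\lambda\in\mathbb C^*$.

Fix $p_0\in\mathcal A$ and let $g(t)=\omega(p(t),p_0)$. Isotropy gives $\omega(p(\lambda t)-p_0,\,p(t)-p_0)=0$, that is,
$$\sum_{i=1}^n w_i\left(\frac{x_i(\lambda t)}{x_i(t)}-\frac{x_i(t)}{x_i(\lambda t)}\right)=g(\lambda t)-g(t).$$
Compare the coefficients of $t^0$. On the right this coefficient is zero. On the left, $x_i(\lambda t)/x_i(t)=\lambda^{m_i}+O(t)$. Hence
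$$\sum_{i=1}^n w_i(\lambda^{m_i}-\lambda^{-m_i})=0\qquad\text{for all }\lambda\in\mathbb C^*.$$
The vanishing of the coefficient of $\lambda^r$ is (3). □

**Theorem 2** *Let $w>0$ in $\mathbb R^n$.*

(a) *For every isotropic $\mathcal A$, we have $\dim_{\mathbb C}Y(\mathcal A,w)\le\nu(w)$. If $\nu(w)=0$, then $Y(\mathcal A,w)$ has at most $2^n$ points.*

(b) *$\Delta(w)=\nu(w)$. The maximum is attained with $q=0$ and a nonnegative, hence copositive, symmetric matrix.*

*Proof* (a) Assume that $Y(\mathcal A,w)$ is nonempty, and let $m$ be an order vector. If $r>0$ occurs among the $|m_i|$, then both sets in (3) are nonempty, because $w>0$. Different values of $r$ give disjoint sets. So the $|m_i|$ take at most $\nu(w)$ distinct nonzero values.

The vectors with this property form a finite union of subspaces of dimension at most $\nu(w)$. Proposition 2(a) now gives the dimension bound. The count follows from Bézout's inequality, applied to the equations $x_iy_i=w_i$ on $\mathcal A_{\mathbb C}$.

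(b) Item (a) gives $\Delta(w)\le\nu(w)$. Conversely, choose sets as in (2) with $k=\nu(w)$. Define a symmetric matrix $M_0$ by
$$(M_0)_{il}=(M_0)_{li}=\frac{w_iw_l}{w(\alpha_j)}\qquad(i\in\alpha_j,\ l\in\beta_j),$$
with $(M_0)_{ii}=w_i$ for indices outside all the sets, and zeros elsewhere. For $\tau>0$ in $\mathbb R^k$, let $x(\tau)$ equal $\tau_j$ on $\alpha_j$, $1/\tau_j$ on $\beta_j$, and $1$ elsewhere. By (2),
$$x(\tau)\circ M_0x(\tau)=w. \tag{4}$$
Thus $\dim Z(M_0,w,0)\ge k$. □

**Corollary 1** *Let $A$ be a real $n\times l$ matrix of rank $l$, let $H$ be a real symmetric $l\times l$ matrix, and let $b\in\mathbb R^n$, $c\in\mathbb R^l$ and $w>0$. The critical set of*
$$\tfrac12z^THz+c^Tz-\sum_{i=1}^nw_i\log(Az+b)_i$$
*on $\{z:Az+b>0\}$ has dimension at most $\nu(w)$. If $w$ has distinct subset sums, it has at most $2^n$ points.*

*Proof* Let $\mathcal A=\{(Az+b,y):Hz+c=A^Ty\}$. Two of its directions $(A\zeta,\eta)$ and $(A\zeta',\eta')$ have $\omega$-product $\zeta^TH\zeta'-\zeta'^TH\zeta=0$, so $\mathcal A$ is isotropic. The one-to-one map $z\mapsto Az+b$ sends the critical set into $Y(\mathcal A,w)$. □

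**Remarks.** (1) Good weights exist arbitrarily close to $e$. The weight $w_i=1+\varepsilon2^{i-1}$ has distinct subset sums whenever $0<\varepsilon\le2^{-n}$.

(2) Theorem 2(a) also applies to weighted LCPs with symmetric $M$ and some zero weights. For each $i$ with $w_i=0$, impose either $x_i=0$ or $y_i=0$ on the graph of $x\mapsto Mx+q$, and then delete these coordinates. The resulting subspace is empty or isotropic. Hence the projection of the solution set to the support of $w$ has dimension at most the value of $\nu$ for the positive weights.

Without symmetry, even a weight adapted to $M$ may not help.

**Example 1:** Given any $w>0$ in $\mathbb R^3$, choose $a,b,c>0$ with $w=(ab,bc,ac)$. Let $Mx=(x_2,x_3,-x_1)$ and $q=(b,-c,a)$. Then
$$x=\Big(as,\ \frac{b(1-s)}{s},\ \frac{c}{1-s}\Big)$$
solves (1) for every $0<s<1$.

## 4 Admissible pairs on $\mathbb R^n$

The extremal sets in Theorem 2(b) are unbounded when $\nu(w)\ge1$, while those in Theorem 1 are compact. To measure the cost of compactness, let $R(w)$ be the span of the vectors in $\{0,\pm1\}^n$ that are orthogonal to $w$. Put $\rho(w)=\dim R(w)$, so that $\nu(w)\le\rho(w)$.

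**Theorem 3** *Let $w>0$ in $\mathbb R^n$ with $\nu(w)\ge1$. Then*
$$\nu(w)-1\ \le\ \delta(w)\ \le\ \min\{\nu(w),\ \rho(w)-1\}.$$
*Moreover, $\delta(e)=\lfloor n/2\rfloor-1$ for $n\ge2$. The lower bound is realized by a symmetric matrix with positive entries.*

The statement about $e$ needs a lemma.

**Lemma 2** *Let $n\ge2$ and $k=\lfloor n/2\rfloor$. There is a finite set $\Theta\subset\mathbb R^n\setminus\{0\}$ that meets every $k$-dimensional subspace $T$ on which $\sum\theta_i$ and $\sum\theta_i^3$ both vanish.*

*Proof* Let $\Theta$ contain all differences $e_i-e_j$ of distinct coordinate vectors. For $n=5$, the two equations define the Clebsch cubic surface, which is smooth and has 27 lines [9]. In that case, add to $\Theta$ one nonzero vector from each real line.

Suppose $T$ contains no $e_i-e_j$. A vector with zero sum and exactly three nonzero entries $a,b,c$ has $\sum\theta_i^3=3abc\neq0$. So every nonzero vector of $T$ has at least four nonzero entries.

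After permuting coordinates, $T$ has a basis $\theta^1,\dots,\theta^k$ whose first $k$ coordinates form the identity matrix. By polarization, every product $\theta^a\circ\theta^b$ is orthogonal to $T$. Let $W$ be the span of the products with $a\ne b$. These vanish on the first $k$ coordinates, where the $k$ squares are independent. Therefore $\dim W\le n-2k\le1$.

If $W=0$, the basis vectors have disjoint supports, and $4k\le n\le 2k+1$, which is impossible. So $n=2k+1$, and $W$ is spanned by a vector $v$ with support $\sigma\subseteq\{k+1,\dots,n\}$. Outside $\sigma$, the basis vectors have disjoint supports.

Let $I$ be the set of $a$ for which $\theta^a$ is not identically zero on $\sigma$. Some product $\theta^a\circ\theta^b$ with $a\ne b$ is a nonzero multiple of $v$. Hence $|I|\ge2$ and $\theta^a$ vanishes nowhere on $\sigma$. Multiplying by $\theta^a$ shows that no $\theta^c$ with $c\in I$ vanishes anywhere on $\sigma$. Thus the product of any two distinct basis vectors indexed by $I$ is a nonzero multiple of $v$.

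Suppose $|I|\ge3$. Then the restrictions of these vectors to $\sigma$ are all multiples of one vector $\gamma$ with no zero entry. The product of three of them has sum zero, so $\sum_{i\in\sigma}\gamma_i^3=0$ and $|\sigma|\ge2$. For every $a$ it follows that $\sum_{i\notin\sigma}(\theta^a_i)^3=0$. Since $\theta^a_a=1$, each $\theta^a$ has at least two nonzero entries outside $\sigma$. This gives $n\ge2k+2$, a contradiction.

Hence $|I|=2$, and $k-1$ of the basis vectors have disjoint supports. Then $4(k-1)\le2k+1$, so $k=2$ and $n=5$. In this case $T$ is a line on the Clebsch surface. □

*Proof of Theorem 3* For the lower bound, take $M_0$ and $x(\tau)$ from (4), with $k=\nu(w)$. Put
$$M=M_0+ee^T,\qquad q=-\kappa e.$$
The matrix $M$ has positive entries, so $(M,q)$ is admissible. By (4), $x(\tau)\in Z(M,w,q)$ whenever $e^Tx(\tau)=\kappa$. As a function of $\log\tau$, the sum $e^Tx(\tau)$ is strictly convex and coercive. For $\kappa$ above its minimum, the level set is therefore a topological sphere of dimension $k-1$.

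For the upper bounds, let $(M,q)$ be admissible with $M$ symmetric, and write $Z=Z(M,w,q)$. Theorem 2 gives $\dim Z\le\nu(w)$. We use the following observation:

$(*)$ There are no $x\in Z$ and $\theta\ne0$ with $x\circ\exp(s\theta)\in Z$ for all small $s$.

Indeed, by analyticity the equation $x\circ(Mx+q)=w$ would hold along this curve for all real $s$. The whole curve would lie in $Z$, contradicting compactness.

Let $Z_0\subseteq Z$ be a connected smooth manifold of dimension $\dim Z$. By Lemma 1, all order vectors of the complex solution set lie in $R(w)$. The space $R(w)^\perp$ is spanned by integer vectors $a$. For each of them, $x^a$ is constant on $Z_0$ by Proposition 2(b). Hence $\log Z_0$ lies in a translate of $R(w)$. By $(*)$ it is not open in that translate, so $\dim Z\le\rho(w)-1$.

Finally let $w=e$, so that $\nu(w)=k=\lfloor n/2\rfloor$, and suppose $\dim Z=k$. Let $T_x$ be the tangent space of $\log Z_0$ at $\log x$. On $T_x$ we have $\sum\theta_i=0$, because $T_x\subseteq R(e)$, and $\sum\theta_i^3=0$ by Proposition 1.

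By Lemma 2, the finitely many closed sets $\{x\in Z_0:\theta\in T_x\}$, $\theta\in\Theta$, cover $Z_0$. One of them has an interior point. Near that point the constant vector field $\theta$ is tangent to $\log Z_0$, and its integral curves contradict $(*)$. □

The next result describes the central paths obtained from a good weight.

**Corollary 2** *On $\mathbb R^n$, let $M$ be symmetric, let $(M,q)$ be admissible, and let $w>0$ have distinct subset sums.*

(a) *$1\le|Z(M,w,q)|\le2^n-1$. For every such $w$, some symmetric admissible pair attains the upper bound.*

(b) *For some $\mu_0>0$, the sets $Z(M,\mu w,q)$, $0<\mu<\mu_0$, are traced by at most $2^n-1$ continuous functions of $\mu$. Each of these converges to a solution of* LCP$(M,q)$ *as $\mu\downarrow0$.*

*Proof* (a) Existence is Theorem 1. By Theorem 2(a), there are finitely many complex solutions, and at most $2^n$. Suppose $|Z(M,w,q)|=2^n$. By Bézout's inequality, every solution then has multiplicity one, that is, a nonsingular Jacobian.

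The solutions are the zeros of the map
$$(x,y)\mapsto\big(x+y-\sqrt{x^2+y^2+2w},\ y-Mx-q\big).$$
The proof of Theorem 2 in [12] shows that this map has degree $1$ on a bounded open set containing all its zeros. At a zero, its $i$th component has differential $(y_i\,dx_i+x_i\,dy_i)/(x_i+y_i)$. So every zero is nondegenerate, and $1$ is a sum of $2^n$ signs. This is impossible.

For sharpness, let $M=ee^T-\frac12I$. For each nonempty index set $\alpha$, the vector equal to $1/(|\alpha|-\frac12)$ on $\alpha$ and zero elsewhere is a strictly complementary solution of LCP$(M,-e)$. Also, $M_{\alpha\alpha}$ is nonsingular. The implicit function theorem gives $2^n-1$ points of $Z(M,\mu w,-e)$ for small $\mu>0$. Dividing them by $\sqrt\mu$ gives points of $Z(M,w,-e/\sqrt\mu)$.

(b) The set $\{(\mu,x):\mu>0,\ x\in Z(M,\mu w,q)\}$ is semialgebraic, and by (a) its fibres have at most $2^n-1$ points. By cylindrical decomposition, over some interval $(0,\mu_0)$ it is a disjoint union of graphs of continuous semialgebraic functions. These functions are bounded by Theorem 1, so they have limits at $0$. The limits solve LCP$(M,q)$. □

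The corollary fails for $w=e$.

**Example 2:** In $\mathbb R^4$, let $Mx=(x_2,x_1,x_4,x_3)+(e^Tx)e$ and $q=-5e$. For $0<\mu<25/16$, the set $Z(M,\mu e,q)$ contains the closed curve
$$\{(a,\mu/a,b,\mu/b):a,b>0,\ a+\mu/a+b+\mu/b=5\}.$$
As $\mu\downarrow0$, these curves accumulate at every point $(a,0,5-a,0)$ with $0<a<5$. By Theorem 3, no compact solution set of this kind is infinite when $w=e$ and $n\le3$.

## 5 General Euclidean Jordan algebras

On a simple algebra of rank at least two, the solution set can be large whatever the weight.

**Theorem 4** *Let $V$ be simple, of rank $n\ge2$ and with Peirce constant $d$.*

(a) *For every $w>0$, we have $\delta(w)\ge d\lfloor n^2/4\rfloor$. The strictly copositive transformation $Mx=2\operatorname{tr}(x)e-x$ realizes this bound for every $w$, with a suitable $q$.*

(b) *$\Delta(e)\le dn^2/4+n/2$. Equality holds if $n=2$, and also if $n$ is even and $V$ consists of the real symmetric or the complex Hermitian matrices.*

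*Proof* The inner product is a multiple of the trace inner product, so we may use the latter.

(a) The transformation $M$ is self-adjoint, and $\langle x,Mx\rangle=2(\operatorname{tr}x)^2-\operatorname{tr}x^2>0$ for $0\ne x\ge0$. Let $G$ be the set of elements $h=2c-e$, where $c$ is an idempotent of rank $\lfloor n/2\rfloor$. This is a manifold of dimension $d\lfloor n^2/4\rfloor$. On it, $h^2=e$ and $\operatorname{tr}h$ is a constant $t_0$.

Put $p=\sqrt{w+e}$ and $q=2p-2(\operatorname{tr}p+t_0)e$. Since $p-e>0$, the elements $x=p+h$ and $y=p-h$ are positive for $h\in G$. They satisfy $x\circ y=p^2-h^2=w$ and $y=Mx+q$. Thus $p+G\subseteq Z(M,w,q)$.

(b) By Proposition 1, it suffices to bound the dimension of a subspace $T$ on which $\langle h^2,h\rangle$ vanishes. Polarization gives
$$\langle h\circ g,g'\rangle=0\qquad(h,g,g'\in T). \tag{5}$$
Choose $h\in T$ with the largest number $r$ of distinct eigenvalues. Write $h=\sum_{a=1}^r\lambda_ac_a$, with distinct $\lambda_a$ and orthogonal idempotents $c_a$ of ranks $n_a$ summing to $e$. Let $V_{ab}$ be the associated Peirce spaces, so that $\dim V_{ab}=dn_an_b$ for $a\ne b$. We claim that
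$$T\subseteq U:=\bigoplus_a\mathbb Rc_a\oplus\bigoplus_{a<b}V_{ab}.$$

Let $g\in T$. By the choice of $h$, for small $s$ the element $h+sg$ has exactly one distinct eigenvalue $\lambda_a(s)$ near each $\lambda_a$. The corresponding idempotent $c_a(s)$ is a contour integral of the resolvent, so $c_a(s)$ and $\lambda_a(s)$ are smooth in $s$.

Differentiating $c_a(s)^2=c_a(s)$ at $0$ shows that $c_a'$ lies in the Peirce $\frac12$-space of $c_a$. This space is invariant under $L_h$. Now differentiate $(h+sg)\circ c_a(s)=\lambda_a(s)c_a(s)$ at $0$ and project to $V_{aa}$. We find that the $V_{aa}$-component of $g$ is $\lambda_a'c_a$, which proves the claim.

By (5), the bilinear form $\langle L_h\,\cdot,\cdot\rangle$ on $U$ vanishes on $T$. Its radical $U_0$ is the sum of the $V_{ab}$ with $a<b$ and $\lambda_a=-\lambda_b$, together with $\mathbb Rc_a$ if $\lambda_a=0$. A subspace on which the form vanishes has dimension at most $(\dim U+\dim U_0)/2$.

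If some $\lambda_a=0$, apply this bound to $T+\mathbb Rc_a$, which is larger than $T$ because $\langle c_a^2,c_a\rangle>0$. Otherwise apply it to $T$. In both cases,
$$2\dim T\le r+d\sum_{a<b}n_an_b+d\sum_{a<b,\ \lambda_a=-\lambda_b}n_an_b .$$
The first sum equals $\frac12(n^2-\sum n_a^2)$. Each index occurs at most once in the second sum, which is therefore at most $\frac12\sum n_a^2$. Hence $2\dim T\le n+dn^2/2$.

For the cases of equality, let $\phi$ be an involutive automorphism of $V$. It is self-adjoint and copositive. If $\phi h=-h$, then $\phi(\exp h)=(\exp h)^{-1}$. So $\dim Z(\phi,e,0)\ge\dim\ker(\phi+I)$.

For $n=2$, take $\phi x=\operatorname{tr}(x)e-x$. The kernel has dimension $d+1$.

For matrices of order $n=2k$, take $\phi X=JX^TJ^T$ with $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. The kernel consists of the matrices
$$\begin{bmatrix}A&B\\B^*&-A^T\end{bmatrix},\qquad A=A^*,\quad B=B^T.$$
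Its dimension is $k^2+k$ in the real case ($d=1$) and $2k^2+k$ in the complex case ($d=2$). □

We can now identify, on every algebra, the weights that guarantee finiteness. The inner product is any associative one, and $0$ counts as an idempotent.

**Theorem 5** *For $w>0$ in a Euclidean Jordan algebra $V$, the following are equivalent.*

(a) *$Z(M,w,q)$ is finite for every self-adjoint $M$ and every $q$.*

(b) *$Z(M,w,q)$ is finite for every self-adjoint copositive $M$ and every $q$.*

(c) *The map $c\mapsto\langle w,c\rangle$ is one-to-one on the idempotents of $V$.*

(d) *$V$ is isomorphic to $\mathbb R^n$, and the numbers $\langle w,e_i\rangle$, where $e_1,\dots,e_n$ are its primitive idempotents, have distinct subset sums.*

*Proof* Write $V$ as an orthogonal direct sum of simple ideals.

Suppose first that some ideal has rank at least two. Then (d) fails. On that ideal take the data of Theorem 4(a), and on the other ideals take $M=I$ and $q=0$. The resulting $M$ is self-adjoint and strictly copositive, and $Z(M,w,q)$ is infinite. So (a) and (b) fail. The primitive idempotents of the ideal form a compact manifold of positive dimension without boundary. No continuous real function on such a manifold is one-to-one, so (c) fails too.

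Otherwise $V\cong\mathbb R^n$. The idempotents are the sums of subsets of $\{e_1,\dots,e_n\}$, so (c) and (d) are equivalent. Let $D$ be the diagonal matrix with entries $\langle e_i,e_i\rangle$. Then $M$ is self-adjoint, or copositive, on $V$ exactly when $DM$ is a symmetric, or copositive, matrix. Also,
$$Z(M,w,q)=Z(DM,Dw,Dq),\qquad (Dw)_i=\langle w,e_i\rangle.$$
Theorem 2(b) shows that (a), (b) and (d) are equivalent. □

**Remarks.** (3) Two finer questions are not settled here. On $\mathbb R^n$, Theorem 3 gives $\delta(w)=\nu(w)-1$ when $\rho(w)=\nu(w)\ge1$ and when $w=e$, $n\geq 2$. We do not know whether $\delta(w)=\nu(w)\ge1$ occurs for some other weight. On simple algebras, we do not know whether the bound of Theorem 4(b) holds for all weights.
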